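# Speed limits for engineered swift equilibration of several nanomechanical modes by one stiffness protocol

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sanders and Muratore-Ginanneschi optimise transitions between exact equilibria of one underdamped harmonic mode. We ask how far their formulation extends to $N\ge2$ uncoupled harmonic modes with distinct frequencies, a common Stokes time $\tau$, and stiffnesses proportional to a single control. We prove that every bounded, non-constant protocol that equilibrates all the modes exactly in time $t_f$ satisfies $\omega\tau>\sqrt{3/128}$ and $\omega t_f>(N-1)/11$. Here $\omega^2$ is the largest absolute stiffness per unit mass that the protocol uses. Neither bound depends on the size of the transition, and the order $N$ is optimal. The first bound implies that, with exact boundary conditions, optimisation does not commute with the overdamped limit.

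We then identify a sharp threshold horizon $t_\star\in(0,\infty]$. Above it, all sufficiently small transitions are possible at a cost quadratic in their size. Below it, every non-constant equilibrating protocol produces at least a fixed amount of entropy, however small the transition. For three modes with fixed distinct detunings $\omega_j-\bar\omega$ from their mean frequency, the limit of the threshold as $\bar\omega\tau\to\infty$ is
$$
\frac{2\sqrt3\,\pi\,\tau}{\sqrt{1+8\tau^2\sum_j(\omega_j-\bar\omega)^2}} .
$$
This approaches $10.9\,\tau$ for small detunings, whereas the threshold of an exactly isotropic trap is zero.

## 1. Introduction

A trapped particle can be driven from one equilibrium to another faster than it relaxes. Such engineered swift equilibration was demonstrated for a colloid in [2], extended in theory to inertial dynamics in [3], and realised with a levitated nanoparticle in [4]. Sanders and Muratore-Ginanneschi [1] formulate it as an optimal control problem. They treat the stiffness as a state variable, bound or penalise its rate of change, and impose genuine equilibrium at both ends of the control horizon.

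### 1.1 One mode vs several modes

The model of [1] has one degree of freedom. A levitated sphere has three, with a common friction coefficient and generally different frequencies. All three stiffnesses are proportional to the laser power. Equilibrating the particle therefore means solving the equations of [1] for several values of their parameter $\varepsilon$ with the same protocol.

Raynal et al. [4] observed that a protocol designed for one axis works well on another at moderate speed, and fails at higher speed. They raised the question of the fundamental limits on such robustness.

### 1.2 Motivation and earlier work

Two conclusions of [1] are that abnormal extremals play no role, and that optimisation can be exchanged with the overdamped expansion. We show that a second mode changes both. All equally damped modes possess a variable that obeys the same equation to first order in the control. The differences between these variables can be steered only at second order, and sometimes in only one direction.

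For one underdamped mode, restrictions on the accessible transitions are studied in [5, 6]. For several overdamped modes steered by the bath temperature, Patrón, Prados and Plata [7] found that the minimal connection time grows with dimension even as the modes become degenerate. Our result for three modes is a discontinuity of a similar kind, in a different system.

Quadratic obstructions to local controllability go back to Sussmann [8]; see also [9]. They give rise to minimal control times for bilinear Schrödinger equations [10, 11]. The closest mathematical precedent is Morancey's proof [12] that several Schrödinger equations sharing a small control generically fail to be locally controllable in short time; see also [13]. Our construction above the threshold uses the standard method of regular zeros of the second variation [14, Ch. 20].

We are not aware of an earlier obstruction for modes of different frequencies under a common stiffness control. In contrast with the small-control results just cited, our lower bounds hold at every amplitude.

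### 1.3 Plan of the paper and main findings

Section 2 defines the model: uncoupled harmonic modes with equal friction, distinct frequencies and one control.

In Section 3 we derive an exact sum rule and deduce the two lower bounds for exact equilibration (Theorem 1). They allow jumps and negative stiffness, so they hold under each of the penalties of [1]. Section 4 draws the consequence for the overdamped limit.

In Section 5 we prove that a single horizon $t_\star$ separates small transitions of quadratic cost from a dissipation gap (Theorem 2). Below $t_\star$, we also bound from below the terminal error of every protocol of small dissipation.

In Section 6 we evaluate the threshold (Theorem 3). We decide when it is finite for two modes, compute its high-frequency limit for three modes with fixed detunings, and construct examples attaining the order $N$ in Theorem 1.

## 2. Open system dynamics

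### 2.1 Cumulant dynamics

We measure time in units of $\tau$, and each position and momentum in units of its standard deviation in the final equilibrium. A mode then obeys
$$
\mathrm dq_t=\varepsilon p_t\,\mathrm dt,\qquad \mathrm dp_t=-(p_t+\varepsilon k_tq_t)\,\mathrm dt+\sqrt2\,\mathrm dw_t .
$$
For the $j$-th mode, $\varepsilon_j=\omega_j\tau$, where $\omega_j$ is its final angular frequency. The function $k$ is common to all modes, and the noises are independent. We assume $0<\varepsilon_1<\dots<\varepsilon_N$ and write
$$
\alpha_j=\varepsilon_j^2,\qquad \beta_j=4\alpha_j .
$$
We omit the index when discussing one mode.

As in [1], the position variance $x^{(1)}$, the cross correlation $x^{(2)}$ and the momentum variance $x^{(3)}$ satisfy
$$
\begin{aligned}
\dot x^{(1)}&=2\varepsilon x^{(2)},\\
\dot x^{(2)}&=-x^{(2)}-\varepsilon\,(kx^{(1)}-x^{(3)}),\\
\dot x^{(3)}&=2\,(1-x^{(3)}-\varepsilon kx^{(2)}).
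\end{aligned}\tag{1}
$$

### 2.2 Protocols and boundary conditions

A *protocol* consists of an initial stiffness $k_0>0$ and a bounded measurable function $k:[0,t_f]\to\mathbb R$. The stiffness equals $k_0$ before the horizon and $1$ after it. The protocol is *constant* if $k_0=1$ and $k=1$ almost everywhere.

Each mode starts from the equilibrium $x=(1/k_0,0,1)$. It is *equilibrated* if $x(t_f)=(1,0,1)$. We denote by $\mathcal R$ the largest Euclidean distance between $x(t_f)$ and $(1,0,1)$ among the $N$ modes.

### 2.3 Entropy production

The covariance determinant $D=x^{(1)}x^{(3)}-(x^{(2)})^2$ is positive and obeys
$$
\dot D=2x^{(1)}-2D. \tag{2}
$$
The use of this determinant to parametrise the motion of one mode comes from [3]. We set
$$
J=\sqrt D,\qquad \rho=\frac{x^{(1)}}{J},\qquad B=\frac{x^{(2)}}{\varepsilon x^{(1)}} .
$$
Then (1) becomes
$$
\dot J=\rho-J,\qquad \frac{\mathrm d}{\mathrm dt}\ln(J\rho)=2\alpha B,\qquad \dot B+B=\rho^{-2}-\alpha B^2-k. \tag{3}
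$$
At equilibrium, $J=\rho=k^{-1/2}$ and $B=0$.

The heat release rate is $x^{(3)}-1$, and the Gibbs–Shannon entropy is $\ln J$ up to a constant. Since $x^{(3)}=J/\rho+\alpha J\rho B^2$, the total entropy production in the horizon is
$$
\mathcal E=\sum_{j=1}^N\int_0^{t_f}\Big(\alpha_jx_j^{(1)}B_j^2+\frac{\dot J_j^2}{x_j^{(1)}}\Big)\mathrm dt . \tag{4}
$$
The first term of the integrand equals $\dot\sigma_j^2/\alpha_j$, where $\sigma_j=(x_j^{(1)})^{1/2}$. By (3), an equilibrating protocol with $\mathcal E=0$ is constant.

## 3. Lower bounds for arbitrary protocols

Let $K$ be the essential supremum of $|k|$ on $[0,t_f]$, and put $\omega=\varepsilon_N\sqrt K$.

**Theorem 1.** *If a non-constant protocol equilibrates $N\ge2$ modes, then*
$$
\omega^2>\frac3{128}\qquad\text{and}\qquad \omega\,t_f>\frac{N-1}{11}.
$$

In particular, no non-constant protocol equilibrates a whole interval of frequencies. The proof constructs an analytic function of $\alpha$ that takes the same value on all equilibrated modes and has a positive derivative at zero.

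### 3.1 A sum rule

We use the scalar product $\langle f,g\rangle=\int_0^{t_f}e^tfg\,\mathrm dt$ and its norm. Fix $c\in\{1,1/k_0\}$ and set
$$
X=x^{(1)}-c,\qquad Y=x^{(2)}/\varepsilon,\qquad W=x^{(3)}-1,\qquad u=ck-1 .
$$
The cumulant equations read
$$
\dot X=2\alpha Y,\qquad \dot Y+Y=W-kX-u,\qquad \dot W+2W=-2\alpha kY. \tag{5}
$$
Let $\bar Y$ solve $\dot{\bar Y}+\bar Y=-u$ with $\bar Y(0)=0$. It does not depend on the mode.

For a non-constant equilibrating protocol, $\bar Y\neq0$. Otherwise $k=1/c$ on the horizon. The solution of (1) would then meet the stationary point $(c,0,1)$ at one end and hence be stationary, which forces $k_0=c=1$.

We claim that
$$
\Psi=\alpha\|\bar Y\|^2-\alpha\|Y-\bar Y\|^2+\langle X,W\rangle \tag{6}
$$
has the same value for every equilibrated mode. Indeed, (2) gives
$$
e^{t_f}-\frac1{k_0}=\int_0^{t_f}e^t(2x^{(1)}-D)\,\mathrm dt
=\langle1,c+X-cW\rangle-\langle X,W\rangle+\alpha\|Y\|^2 .
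$$
As $Y$ vanishes at both ends, (5) yields $\langle1,W-kX-u\rangle=0$. Hence
$$
\langle1,X-cW\rangle=-\langle u,X\rangle-c\langle1,u\rangle .
$$
Next, $e^tu=-\frac{\mathrm d}{\mathrm dt}(e^t\bar Y)$, so integration by parts gives
$$
\langle u,X\rangle=2\alpha\langle\bar Y,Y\rangle-(1-c)e^{t_f}\bar Y(t_f).
$$
Combining the three identities, we find
$$
\Psi=c\langle1,1-u\rangle+(1-c)e^{t_f}\bar Y(t_f)-e^{t_f}+\frac1{k_0}.
$$
The right hand side does not involve $\alpha$, as claimed.

### 3.2 Bound on the frequency

Take $c=1$, so that $X(t_f)=0$. Define
$$
(\mathsf G_af)(t)=\int_0^te^{-a(t-t')}f(t')\,\mathrm dt',\qquad (\mathsf Sf)(t)=-\int_t^{t_f}f(t')\,\mathrm dt' .
$$
Conjugating by $e^{t/2}$ and applying Young's inequality gives, for every $t_f$,
$$
\|\mathsf G_1\|\le2,\qquad\|\mathsf G_2\|\le\tfrac23,\qquad\|\mathsf S\|\le2 .
$$
By (5), an equilibrated mode satisfies
$$
X=2\alpha\mathsf SY,\qquad W=-2\alpha\mathsf G_2kY,\qquad Y=\bar Y-\alpha\mathsf MY, \tag{7}
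$$
where $\mathsf M=2\mathsf G_1(\mathsf G_2k+k\mathsf S)$ has norm at most $32K/3$.

Put $s=32K\alpha/3$. For $s<1$, system (7) has the unique solution $Y=\sum_{n\ge0}(-\alpha\mathsf M)^n\bar Y$. Inserting it into (6) defines a power series $\Psi(\alpha)$, whether or not the mode $\alpha$ is equilibrated.

Coefficient by coefficient, $\Psi(\alpha)/\|\bar Y\|^2-\alpha$ is majorised by
$$
\frac{\alpha s^2}{(1-s)^2}+\frac{16K\alpha^2}{3(1-s)^2}=\alpha\,\frac{s^2+s/2}{(1-s)^2}.
$$
Differentiating the majorant, we obtain
$$
\frac{\Psi'(\alpha)}{\|\bar Y\|^2}\ge1-\frac{s+3s^2-s^3}{(1-s)^3}=\frac{1-4s}{(1-s)^3}.
$$
Thus $\Psi$ is strictly increasing in the range $K\alpha\le3/128$. By the sum rule, this range contains at most one equilibrated mode. This proves the first inequality.

### 3.3 Bound on the control horizon

Now take $c=1/k_0$, so that $X(0)=0$. Equations (7) hold with $\mathsf G_0$ in place of $\mathsf S$, also in the definition of $\mathsf M$.

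Consider a product of $m\ge1$ operators $\mathsf G_a$, $a\ge0$, and $n$ multiplications by $k$. Its kernel is bounded by $K^n(t-t')^{m-1}/(m-1)!$. Its norm is therefore at most $e^{t_f/2}K^nt_f^m/m!$.

With $\zeta^2=4K\alpha t_f^2$, the series for $Y-\bar Y$, $\mathsf G_0Y$ and $\mathsf G_2kY$ are consequently majorised by $e^{t_f/2}\|\bar Y\|$ times, respectively,
$$
\cosh\zeta-1,\qquad t_f\frac{\sinh\zeta}\zeta,\qquad Kt_f\frac{\sinh\zeta}\zeta .
$$
It follows that $\Psi$ is entire, and that $\Psi(\alpha)/\|\bar Y\|^2-\alpha$ is majorised by
$$
\alpha e^{t_f}\big[(\cosh\zeta-1)^2+\sinh^2\zeta\big].
$$
This series is in turn majorised by $\alpha e^{t_f}(\cosh2\zeta-1)$. We differentiate term by term and use $n+1\le2^n$. For complex $\alpha$, this gives
$$
\Psi'(0)=\|\bar Y\|^2,\qquad|\Psi'(\alpha)|\le\|\bar Y\|^2\exp\big(t_f+4\sqrt2\,t_f\sqrt{K|\alpha|}\big).
$$

By the sum rule and Rolle's theorem, $\Psi'$ has at least $N-1$ zeros in $(0,\alpha_N)$. Jensen's formula on the circle $|\alpha|=e^2\alpha_N$ yields
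$$
2(N-1)\le t_f+4\sqrt2\,e\,\omega t_f .
$$
The first inequality of the theorem gives $t_f<\sqrt{128/3}\,\omega t_f$. Since $\sqrt{128/3}+4\sqrt2\,e<22$, the second inequality follows. ∎

## 4. Overdamped limit

We adopt the scaling of [1, §8]. Fix $N\ge2$, numbers $0<\gamma_1<\dots<\gamma_N$ and a slow horizon $\tilde t_f$. Put $\alpha_j=\varepsilon^2\gamma_j$, $\tilde t=\varepsilon^2t$ and $t_f=\tilde t_f/\varepsilon^2$. The overdamped equations are
$$
\frac{\mathrm dx_j^{(1)}}{\mathrm d\tilde t}=-2\gamma_j\,(kx_j^{(1)}-1),\qquad\frac{\mathrm dk}{\mathrm d\tilde t}=\tilde\lambda .
$$
Their linearisation at equilibrium satisfies Kalman's rank condition, because the $\gamma_j$ are distinct and non-zero. Every $k_0$ close to $1$ can therefore be joined to the final equilibrium with $\tilde\lambda=O(|k_0-1|)$, at finite cost.

For the underdamped system, Theorem 1 requires $K>3/(128\varepsilon^2\gamma_N)$ whenever $k_0\ne1$. On the other hand, $K\le1+\int|\tilde\lambda|\,\mathrm d\tilde t$. The two inequalities give the following.

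**Corollary.** *Let $N\ge2$ and $k_0\neq1$, and impose exact equilibrium on all three cumulants of each mode. Under a fixed hard penalty $|\tilde\lambda|\le\Lambda$, no admissible protocol exists for small $\varepsilon$. Under the harmonic penalty, every admissible protocol has $\int\tilde\lambda^2\,\mathrm d\tilde t\ge C\varepsilon^{-4}$ for small $\varepsilon$, with $C>0$ depending only on $\gamma_N$ and $\tilde t_f$.*

For $k_0$ close to $1$, the optimal costs thus tend to infinity, while the optimal cost of the limit problem is finite.

## 5. The threshold horizon

### 5.1 Expansion around equilibrium

From now on $u=k-1$ and $\partial=\mathrm d/\mathrm dt$. Define
$$
Z_j=B_j+2(J_j-1),\qquad h_j=\alpha_jB_j^2-(\rho_j^{-2}+2\rho_j-3).
$$
The last bracket equals $3(\rho_j-1)^2+O(|\rho_j-1|^3)$. Equations (3) give $\dot Z_j+Z_j=-u-h_j$. All the $Z_j$ agree at time zero, so
$$
e^t\,(Z_1-Z_j)(t)=\int_0^te^{t'}(h_j-h_1)\,\mathrm dt' . \tag{8}
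$$
These $N-1$ differences have no first order response to the control. For $N\ge2$, the constant protocol is therefore an abnormal extremal.

Let $a_j,r_j,b_j$ be the first order parts of $J_j-1,\rho_j-1,B_j$. Let $z$ be the common first order part of the $Z_j$. With
$$
P_j=\partial^2+2\partial+4\alpha_j,
$$
the linearised equations are
$$
r_j=(1+\partial)a_j,\qquad2\alpha_jb_j=\partial(2+\partial)a_j,\qquad P_ja_j=2\alpha_jz, \tag{9}
$$
together with $(1+\partial)z=-u$.

Given a real $f\in C_c^\infty(0,t_f)$, put $F(t)=-\int_t^\infty f$. Then
$$
a_j=2\alpha_j\prod_{l\ne j}P_l\,F,\qquad z=\prod_lP_l\,F,\qquad u=u[f]:=-(1+\partial)\prod_lP_l\,F \tag{10}
$$
is a linearised transition between equilibria. Its size is $u[f](0)=\prod_l\beta_l\int f$.

Write $v_j=\prod_{l\ne j}P_lf$, so that $b_j=(2+\partial)v_j$ and $\dot a_j=2\alpha_jv_j$. Integrating by parts on $\mathbb R$,
$$
\int e^tb_j^2=\int e^t(\dot v_j^2+2v_j^2),\qquad\int e^tr_j^2=\int e^t\dot a_j^2 .
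$$
The second order part of $\int_{\mathbb R}e^th_j$ is therefore
$$
q_j(f)=\alpha_j\int_{\mathbb R}e^t\big(\dot v_j^2+(2-12\alpha_j)v_j^2\big)\,\mathrm dt . \tag{11}
$$
Negative times contribute equally to every $\int_{\mathbb R}e^th_j$. Hence the second order part of (8) at $t=t_f$ is
$$
Q(f)=\big(q_j(f)-q_1(f)\big)_{j=2}^N .
$$
The forms $q_j$ extend to functions in $H^{2N-1}(\mathbb R)$ with compact support. Translating $f$ multiplies them all by the same factor.

We shall also need their symbols. Let $\hat f(\nu)=\int e^{t/2-\mathrm i\nu t}f\,\mathrm dt$, so that $\partial$ acts as $\mathrm i\nu-\frac12$. With $y=\nu^2+\frac14$, the squared modulus of the symbol of $P_j$ is
$$
p_j=(\beta_j-y-\tfrac12)^2+\nu^2=(y+1-\beta_j)^2+\beta_j-1 .
$$
Plancherel's theorem gives
$$
q_j(f)=\frac1{2\pi}\int|\hat f|^2w_j\,\mathrm d\nu,\qquad w_j=\alpha_j(y+2-3\beta_j)\prod_{l\ne j}p_l . \tag{12}
$$

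### 5.2 Quadratic cost vs dissipation gap

We define
$$
t_\star=\inf\{T>0:\ Q(f)=0\text{ for some real }f\in C_c^\infty(0,T),\ f\ne0\},
$$
with $\inf\emptyset=\infty$. For $N=1$ the condition on $Q$ is void and $t_\star=0$.

**Theorem 2.** *Fix the modes and the horizon $t_f$.*

*(a) If $t_f>t_\star$, then for every sufficiently small $\delta=k_0-1$ there is an equilibrating protocol that is smooth on $\mathbb R$ and satisfies $\sup(|k-1|+|\dot k|)=O(|\delta|)$ and $\mathcal E=O(\delta^2)$.*

*(b) If $t_f<t_\star$, there is $c_\star>0$ such that every protocol with $\mathcal E\le c_\star$ has terminal error $\mathcal R\ge c_\star\mathcal E$. In particular, every non-constant equilibrating protocol has $\mathcal E>c_\star$.*

The constant $c_\star$ does not depend on $k_0$, or on any bound on the stiffness or its rate. The theorem has three immediate consequences.

- For one mode, part (a) applies to every $\varepsilon$ and $t_f$, so neither bound of Theorem 1 has an analogue. For $N\ge2$, part (a) and Theorem 1 give $t_\star\ge(N-1)/(11\varepsilon_N)>0$.
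- Impose the hard penalty $|\dot k|\le\Lambda$ of [1]. Above $t_\star$, small transitions are admissible for every $\Lambda>0$. Below $t_\star$, no non-constant protocol is admissible once $\Lambda$ is small, because $\mathcal E\to0$ uniformly as $\Lambda\to0$.
- By (4), $|k_0^{-1/2}-1|\le\sqrt{\alpha_1t_f\mathcal E}+\mathcal R$. Below $t_\star$, protocols with $\mathcal E\le c_\star$ thus leave an error of order at least $\delta^2$ as $\delta\to0$. The linearised protocols (10) attain this order.

Both parts use the following lemma, which is proved in the Appendix.

**Lemma 1.** *Let $I$ be a bounded open interval, and let $f\in H^{2N-1}(\mathbb R)$ be non-zero with compact support in $I$. Then $\varphi\mapsto(Q'(f)\varphi,\int\varphi)$ maps $C_c^\infty(I)$ onto $\mathbb R^N$.*

### 5.3 Protocols above the threshold

Choose a non-zero $f_*\in C_c^\infty(0,t_f)$ with $Q(f_*)=0$. By Lemma 1 and the inverse function theorem, we may perturb $f_*$ within the zero set of $Q$ so that $\int f_*\ne0$. We then rescale it so that $u[f_*](0)=1$.

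Let $\mathcal U$ be the space of smooth $u$ with $\dot u\in C_c^\infty(0,t_f)$ and $u(t_f)=0$. For the nonlinear dynamics with $k=1+u$ and $k_0=1+u(0)$, define
$$
\begin{aligned}
\Gamma_1(u)&=\Big(u(0),\ Z_1(t_f),\ \big(J_j(t_f)-1,\ \rho_j(t_f)-1\big)_{j=1}^N\Big),\\
\Gamma_2(u)&=\big(e^{t_f}(Z_1-Z_j)(t_f)\big)_{j=2}^N .
\end{aligned}
$$
We must solve $\Gamma_1=(\delta,0,\dots,0)$ and $\Gamma_2=0$. On finite-dimensional subspaces both maps are smooth near zero. By (8), $\Gamma_2$ and its derivative vanish at zero.

The derivative $\Gamma_1'(0)$ is onto $\mathbb R^{2N+2}$. To see this, note that the $P_j$ are pairwise coprime. Hence the polynomials
$$
\prod_{l\ne j}P_l,\qquad\partial\prod_{l\ne j}P_l\quad(1\le j\le N),\qquad\prod_lP_l,\qquad(1+\partial)\prod_lP_l
$$
form a basis of the polynomials in $\partial$ of degree at most $2N+1$. In (10), take $F$ vanishing near $0$ with arbitrary derivatives at $t_f$. This shows that the linear system with state $(a_j,\dot a_j,z,u)$ and input $\dot u$ is controllable. By density, inputs in $C_c^\infty(0,t_f)$ suffice. Thus the range of $\Gamma_1'(0)$ contains every vector with first component zero. It also contains a vector with non-zero first component, so it is the whole space.

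Choose a subspace $E_1\subset\mathcal U$ on which $\Gamma_1'(0)$ is bijective. By Lemma 1, choose a subspace $E_2\subset C_c^\infty(0,t_f)$, consisting of functions of zero integral, on which $Q'(f_*)$ is bijective. Set
$$
u=\delta\,\big(u[f_*+\varphi]+\tilde u\big),\qquad\tilde u\in E_1,\quad\varphi\in E_2 .
$$
The map
$$
(\delta,\tilde u,\varphi)\mapsto\big(\delta^{-1}\Gamma_1(u)-(1,0,\dots,0),\ \delta^{-2}\Gamma_2(u)\big)
$$
extends smoothly to $\delta=0$. There its first component is $\Gamma_1'(0)\tilde u$. At $\delta=0$ and $\tilde u=0$, its second component is $Q(f_*+\varphi)$.

The map therefore vanishes at the origin, and its derivative in $(\tilde u,\varphi)$ is block triangular and invertible. The implicit function theorem gives a solution for all small $\delta$. The estimates follow from the form of $u$ and from (4). This proves (a).

### 5.4 Obstruction below the threshold

Suppose that (b) fails. There is then a sequence of protocols with $0<\eta:=\sqrt{\mathcal E}\to0$ and $\mathcal R=o(\eta^2)$.

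*Compactness.* By (4) and the terminal values, $\sigma_j\to1$ uniformly. It follows that $B_j/\eta$ and $\dot J_j/\eta$ are bounded in $L^2(0,t_f)$, and that $J_j,\rho_j\to1$ uniformly. By (3), $(J_j-1)/\eta$ and $(\rho_j-1)/\eta$ are bounded in $H^1(0,t_f)$. Along a subsequence,
$$
\frac{J_j-1}\eta\to a_j,\quad\frac{\rho_j-1}\eta\to r_j\quad\text{uniformly},\qquad\frac{B_j}\eta\rightharpoonup b_j\quad\text{weakly in }L^2 .
$$

By (8), $Z_j-Z_1=O(\eta^2)$ uniformly. Hence $z=b_j+2a_j$ is independent of $j$, and $(B_j-B_1)/\eta$ converges strongly. Passing to a further subsequence, the limit
$$
m=\lim\|B_j/\eta-b_j\|^2\ge0
$$
exists and is the same for all $j$.

*Identification of the limit.* We have $a_j(0)=r_j(0)$, with a value independent of $j$, and $a_j(t_f)=r_j(t_f)=0$. Extend $a_j$ and $r_j$ to $\mathbb R$ by their end values, and $b_j$ by zero. Passing to the limit in (3), we find that (9) holds on $\mathbb R$ in the sense of distributions. In particular, $a_j\in H^2_{\rm loc}$.

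The $P_j$ differ by non-zero constants. Lagrange interpolation therefore gives real numbers $c_j$ with $\sum_jc_j\prod_{l\ne j}P_l=1$. Put $F=\sum_jc_ja_j/(2\alpha_j)$. Using $P_ja_j=2\alpha_jz$, we obtain for each $n$
$$
\prod_{l\ne n}P_l\,F=\sum_jc_j\prod_{l\ne j}P_l\,\frac{a_n}{2\alpha_n}=\frac{a_n}{2\alpha_n}.
$$
Thus the $a_j$ have the form (10), with $f=\dot F\in H^{2N-1}(\mathbb R)$ supported in $[0,t_f]$.

We divide (8) at $t=t_f$ by $\eta^2$ and use $\mathcal R=o(\eta^2)$. The limit is
$$
q_j(f)-q_1(f)+m(\alpha_j-\alpha_1)=0,\qquad j=2,\dots,N. \tag{13}
$$
If $f=0$, then (13) forces $m=0$. In that case $B_j/\eta$ and $\dot J_j/\eta=(\rho_j-J_j)/\eta$ tend to zero strongly, contradicting $\mathcal E=\eta^2$. Hence $f\ne0$.

*Construction of a smooth zero of $Q$.* Let $I\supset[0,t_f]$ be an open interval of length less than $t_\star$. Choose $\chi\in C_c^\infty(I)$ with $\int e^t\chi^2=2m$. The functions $n^{1-2N}\chi(t)\cos nt$ tend weakly to zero in $H^{2N-1}$, and the values of $q_j$ on them tend to $\alpha_jm$. Adding them to mollifications of $f$, we obtain $f_n\in C_c^\infty(I)$ with $f_n\rightharpoonup f$. By (13), $Q(f_n)\to0$.

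Lemma 1 provides a subspace $E\subset C_c^\infty(I)$ on which $Q'(f)$ is bijective. On $E$, the maps
$$
\varphi\mapsto Q(f_n+\varphi)=Q(f_n)+Q'(f_n)\varphi+Q(\varphi)
$$
converge locally in $C^1$ to $Q'(f)\varphi+Q(\varphi)$. The limit has a non-degenerate zero at the origin. Hence $Q(f_n+\varphi_n)=0$ for large $n$, with $\varphi_n\to0$.

Since $f_n+\varphi_n\rightharpoonup f\ne0$, these functions are eventually non-zero. After translation they contradict the definition of $t_\star$. ∎

## 6. Evaluation of the threshold

**Theorem 3.**

*(a) For two modes, $t_\star<\infty$ if and only if*
$$
R(y)=y(y+2)^2-3(\beta_1+\beta_2)\,y(y+2)+\beta_1\beta_2(5y+1)
$$
*is negative for some $y\ge\frac14$. In Theorem 1, the constant $3/128$ cannot be replaced by $1/7$.*

*(b) For three modes, let $\varepsilon_j=\varepsilon+\Delta_j$, where the $\Delta_j$ are fixed, distinct and sum to zero. Then*
$$
\lim_{\varepsilon\to\infty}t_\star=\frac{2\sqrt3\,\pi}{\sqrt{1+8\sum_j\Delta_j^2}} .
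$$

*(c) There are absolute constants $C$ and $\Omega_0$ with the following property. For every $N\ge2$ and $\Omega\ge\Omega_0$, the modes with $\beta_j=1+j^2\Omega^2$, $1\le j\le N$, have $t_\star\le C/\Omega$. Consequently they admit non-constant equilibrating protocols with $\omega t_f\le2CN$.*

The modes in (c) are those whose damped frequencies are the first $N$ harmonics of $\Omega/2$.

It is convenient to work with power spectra. A direct calculation from (12) gives
$$
4w_j=-(n_j+3)\prod_lp_l,\qquad n_j=\frac{(5y+1)\beta_j-3y(y+2)}{p_j}.
$$
Thus $Q(f)=0$ exactly when $\Phi=|\hat f|^2$ satisfies
$$
\int\Phi\,n_j\prod_lp_l\,\mathrm d\nu\quad\text{is independent of }j. \tag{14}
$$
The following converse is proved in the Appendix.

**Lemma 2.** *Let $\Phi\not\equiv0$ be even and entire of exponential type at most $T$. Suppose that it is non-negative and rapidly decreasing on $\mathbb R$, and satisfies (14). Then $t_\star\le T$.*

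### 6.1 Two modes

Expanding (12), we find $w_2-w_1=(\alpha_2-\alpha_1)R(y)$. If $R\ge0$ on $[\frac14,\infty)$, then $Q(f)>0$ for all $f\ne0$, and $t_\star=\infty$.

Otherwise $R$ takes both signs there. Long wave packets concentrate $|\hat f|^2$ near any chosen pair $\pm\nu$, so $Q$ takes both signs too. It then vanishes at a non-zero point of the segment joining two such packets.

At $\beta_1=\beta_2=4/7$ we have $R(1/2)=-1/56$. By continuity, $t_\star<\infty$ for some $\alpha_1<\alpha_2<1/7$. Theorem 2(a) then supplies equilibrating protocols with $\omega^2<1/7$. This proves (a).

### 6.2 Three nearly degenerate modes

Set
$$
\xi_j=\beta_j-y-\tfrac12,\qquad U=5y+1,\qquad V=2\nu^2(y-1).
$$
Then
$$
n_j=\frac{U\xi_j+V}{\xi_j^2+\nu^2}=U\operatorname{Re}\frac1{\xi_j-\mathrm i\nu}+\frac V\nu\operatorname{Im}\frac1{\xi_j-\mathrm i\nu}.
$$
Taking first and second divided differences in $\beta_j$, we rewrite (14) as $\int\Phi R_1=\int\Phi R_2=0$, where
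$$
R_1=\big[U(\xi_1\xi_2-\nu^2)+V(\xi_1+\xi_2)\big]p_3,\qquad R_2=U(e_3-\nu^2e_1)+V(e_2-\nu^2).
$$
Here $e_1,e_2,e_3$ are the elementary symmetric polynomials in the $\xi_j$.

Let $\bar\beta$ be the mean of the $\beta_j$, and put
$$
\Omega^2=\bar\beta-\tfrac34,\qquad\xi=\Omega^2-\nu^2,\qquad d_j=\beta_j-\bar\beta,\qquad d=\tfrac12\sum_jd_j^2 .
$$
Then $\xi_j=\xi+d_j$, and
$$
e_1=3\xi,\qquad e_2=3\xi^2-d,\qquad e_3=\xi^3-d\,\xi+d_1d_2d_3 .
$$
Define $\kappa>0$ by $12\kappa^2=1+8\sum_j\Delta_j^2$. As $\varepsilon\to\infty$,
$$
d_j=4\Omega\Delta_j+O(1),\qquad d+\Omega^2=12\kappa^2\Omega^2+O(\Omega).
$$
We must show that $t_\star\to\pi/\kappa$.

#### 6.2.1 Lower bound

Consider
$$
H=U\xi+3V=\nu^4+\big(5\Omega^2-\tfrac{27}4\big)\nu^2+\tfrac94\Omega^2 .
$$
For large $\Omega$, it is bounded below by a fixed positive multiple of $U(\nu^2+\Omega^2)$. Eliminating $V$ gives
$$
\frac{R_2}H=\xi^2-\frac{d+\Omega^2-\xi}3+\frac UH\Big(d_1d_2d_3-\frac{2d+8\nu^2}3\,\xi\Big)
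=\xi^2-4\kappa^2\Omega^2+O(|\xi|+\Omega),
$$
uniformly in $\nu\in\mathbb R$.

Fix $\kappa'>\kappa$. If $\big||\nu|-\Omega\big|\ge\kappa'$, then $|\xi|\ge\kappa'(2\Omega-\kappa')$. Hence $R_2(\nu)>0$ for all such $\nu$, once $\Omega$ is large.

Let $T<\pi/\kappa'$. Choose $T'\in[T,T+\pi/\Omega]$ with $\Omega T'/\pi$ an integer. The points
$$
\nu_l=\Omega+\frac{(2l+1)\pi}{T'},\qquad l\in\mathbb Z,
$$
lie at distance at least $\pi/T'$ from both $\Omega$ and $-\Omega$. For large $\Omega$, this distance exceeds $\kappa'$.

The functions $e^{\mathrm i\nu_lt}$ form an orthogonal basis of $L^2(0,T')$. Since $R_2$ is a polynomial, Parseval's identity applied to $e^{t/2}f$ and $R_2(-\mathrm i\partial)(e^{t/2}f)$ gives
$$
\frac1{2\pi}\int|\hat f|^2R_2\,\mathrm d\nu=\frac1{T'}\sum_l|\hat f(\nu_l)|^2R_2(\nu_l)>0
$$
for every non-zero $f\in C_c^\infty(0,T)$. Thus $t_\star\ge T$ for large $\Omega$, and $\liminf t_\star\ge\pi/\kappa$.

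#### 6.2.2 Upper bound

Let $T>\pi/\kappa$. As polynomials in $\mu$,
$$
\begin{aligned}
\Omega^{-7}R_1(\Omega+\mu)&\to L_1(\mu)=-8(\mu+\Delta_3)\big(4(\mu-2\Delta_3)^2+1\big),\\
\Omega^{-6}R_2(\Omega+\mu)&\to L_2(\mu)=24(\mu^2-\kappa^2).
\end{aligned}
$$
Take a complex $\chi\in C_c^\infty(0,T)$ with ordinary Fourier transform $\tilde\chi$, and put $f=e^{-t/2}\operatorname{Re}(e^{\mathrm i\Omega t}\chi)$. The overlap of the two packets at $\pm\Omega$ decays faster than any power of $\Omega$. Therefore
$$
\Big(\Omega^{-7}\!\int|\hat f|^2R_1,\ \Omega^{-6}\!\int|\hat f|^2R_2\Big)\to\frac12\Big(\int|\tilde\chi|^2L_1,\ \int|\tilde\chi|^2L_2\Big). \tag{15}
$$

Every non-zero linear functional takes both signs on the limit vectors. If it involves the cubic $L_1$, multiply $\chi$ by $e^{\mathrm iMt}$ and let $M\to\pm\infty$. Otherwise it is a multiple of $\int(|\dot\chi|^2-\kappa^2|\chi|^2)$, which takes both signs because $T>\pi/\kappa$.

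The origin is thus interior to the convex hull of finitely many limit vectors. For large $\Omega$, the same holds for the corresponding vectors on the left of (15). A positive combination of the functions $|\hat f|^2$ then satisfies Lemma 2, and $t_\star\le T$. This proves (b).

### 6.3 Harmonically spaced modes

Let $L=2\pi/\Omega\le1$, and put $\ell_l=(\nu-l\Omega)^2+\frac14$ for $l\in\mathbb Z$. Then $y=\ell_0$, $p_j=\ell_j\ell_{-j}$, and
$$
\frac{n_j}y=\frac{5j^2\Omega^2-3\nu^2-\frac74+\beta_j/y}{\ell_j\ell_{-j}},\qquad\Big|\frac{n_j}y\Big|\le12\Big(\frac1{\ell_j}+\frac1{\ell_{-j}}\Big). \tag{16}
$$

We cancel all the denominators with
$$
S(\nu)=\frac2{L^2}\Big(\cosh\frac L2-\cos L\nu\Big),
$$
which vanishes at every $l\Omega\pm\mathrm i/2$. It is the power spectrum of a pair of pulses, as in Posicast control [15].

On the real line, $0<S\le2\ell_l$ for every $l$. Moreover,
$$
\frac S{\ell_n}\le\frac{8\,\ell_l}{(l-n)^2\Omega^2}\qquad(l\ne n). \tag{17}
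$$
Indeed, $S\le2\min(\ell_l,\ell_n)$, while $\max(\ell_l,\ell_n)\ge(l-n)^2\Omega^2/4$.

Fix an even non-negative Schwartz function $\psi$ with integral one and Fourier transform supported in $[-1,1]$. For $\theta>0$, set
$$
\psi_l(\nu)=\frac1{\theta\Omega}\,\psi\Big(\frac{\nu-l\Omega}{\theta\Omega}\Big),\qquad\Phi=\frac S{y\prod_jp_j}\sum_{l=1}^Nc_l\,(\psi_l+\psi_{-l}).
$$
If all $c_l>0$, then $\Phi$ is even, non-negative, rapidly decreasing and entire of type at most $L+1/(\theta\Omega)$. It satisfies (14) if $\sum_lA_{jl}c_l=1$ for every $j$, where
$$
A_{jl}=\int\frac{Sn_j}y\,\psi_l\,\mathrm d\nu .
$$

By (16) and (17),
$$
\sum_{l\ne j}|A_{jl}|\le C_1(\theta^2+\Omega^{-2}),
$$
with $C_1$ independent of $j$ and $N$.

For the diagonal entries, put $\nu=j\Omega+\theta\Omega x$. For fixed $x$, as $\theta\to0$ and $\Omega\to\infty$, we have $S/\ell_j\to1$ and $\ell_jn_j/y\to\frac12$, uniformly in $j$. Also $|Sn_j/y|\le48$ everywhere. Dominated convergence gives $A_{jj}\to\frac12$, uniformly in $j$.

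We can therefore fix $\theta$ and $\Omega_0$, independently of $N$, so that $2A-\mathrm{Id}$ has maximum absolute row sum at most $\frac14$ for $\Omega\ge\Omega_0$. The Neumann series then gives a solution with all $c_l\ge\frac43$. By Lemma 2, $t_\star\le C/\Omega$ with $C=2\pi+1/\theta$.

Finally, $\varepsilon_N<N\Omega$. Theorem 2(a) with $t_f=2C/\Omega$ and small $\delta$ gives protocols with $\omega t_f\le2CN$. ∎

## 7. Conclusions and outlook

For one mode, a sufficiently small transition between exact equilibria can be made in any horizon and at any damping. For several equally damped modes sharing one control, neither statement survives. The protocol must reach a frequency of the order of the friction rate, and must last a fixed fraction of a period of the fastest mode for each additional mode. These limits apply to every bounded protocol, so no choice of penalty in [1] can remove them.

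The restriction is strong for a weakly damped, almost isotropic trap in three dimensions. With equal frequencies, one mode describes the system and $t_\star=0$. With three distinct frequencies split by much less than the friction rate, exact equilibration at vanishing cost takes almost eleven Stokes times in the high-frequency limit. A sudden change of stiffness followed by the same wait would already reduce the deviation from equilibrium by a factor of order $e^{-2\sqrt3\pi}\approx2\times10^{-5}$.

Our results do not exclude accurate approximate shortcuts such as those of [4], since an error of second order in the size of the transition is always attainable. We have not determined the best constants in Theorem 1, the behaviour at $t_f=t_\star$, or which horizons below $t_\star$ admit protocols of large dissipation. The proofs also rely on equal friction coefficients and harmonic forces.

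## Appendix. Properties of the quadratic forms

**Proof of Lemma 1.** We first show that the symbols $w_j$ are linearly independent. Choose $z_j$ with $z_j^2=1-\beta_j$ and $0\le\operatorname{Re}z_j<1$. Then
$$
p_j=(y+z_j^2+z_j)(y+z_j^2-z_j).
$$
At $y=-z_j-z_j^2$, every $w_l$ with $l\ne j$ vanishes. At the same point, $y+2-3\beta_j=(2z_j+1)(z_j-1)\ne0$. A factor $p_l$ vanishes there only if $\pm z_l\in\{z_j,-1-z_j\}$, which is impossible for $l\ne j$. Hence $w_j\ne0$ at this point, and independence follows.

Suppose that the map in the lemma is not onto. There are then real numbers $\mu_0,\dots,\mu_N$, not all zero, with
$$
\sum_{j=1}^N\mu_j\,q_j(f,\varphi)=\mu_0\int\varphi\qquad\text{for all }\varphi\in C_c^\infty(I),
$$
where $q_j(\cdot,\cdot)$ is the symmetric bilinear form of $q_j$. This means that $\mathsf Lf=\mu_0e^{-t}$ on $I$, where $\mathsf L$ is the constant coefficient operator with symbol $\sum_j\mu_jw_j$.

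Since $f$ vanishes near the ends of $I$, we get $\mu_0=0$, and then $\mathsf Lf=0$ on $\mathbb R$. As $\hat f$ is a non-zero entire function, the symbol vanishes. Independence gives $\mu_1=\dots=\mu_N=0$, a contradiction. ∎

**Proof of Lemma 2.** We use the Fejér–Riesz–Akhiezer factorisation [16, §7.5]. It states that an entire function of exponential type at most $T$, non-negative and integrable on $\mathbb R$, equals $|\phi|^2$ on $\mathbb R$ for an entire $\phi$ of type at most $T/2$ with no zeros in the open upper half-plane.

Apply this to $\Phi$. By the Paley–Wiener theorem, $\phi$ is the Fourier transform of a function $G$ supported in $[-T/2,T/2]$. Rapid decrease of $\Phi$ makes $G$ smooth.

Because $\Phi$ is even, $\overline{\phi(-\bar\nu)}$ has the same zeros as $\phi$, and the same modulus on $\mathbb R$. Their quotient is therefore $e^{\mathrm i(a\nu+b)}$ with $a,b$ real. Thus $\bar G$ is a unimodular multiple of a translate of $G$. The two functions have the same support, so $a=0$. After multiplication by a constant phase, $G$ is real.

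The function $f=e^{-t/2}G$ has $|\hat f|^2=\Phi$, so $Q(f)=0$. For every $T'>T$, a translate of $f$ lies in $C_c^\infty(0,T')$. Hence $t_\star\le T$. ∎
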